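# Online Learning with Reactive Variations: Sharp Threshold and Minimax Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret is usually bounded in terms of how much the losses vary. When the learner's own updates cause the variation, such bounds are circular. Cheng, Lee, Goldberg and Boots (2020) modeled this situation with $\alpha$-strongly convex losses whose gradients change by at most $\beta$ times the learner's step, plus an outside drift of total size $A_N=o(N)$. They conjectured that first-order feedback cannot give sublinear dynamic regret when $\alpha=\beta$ and the drift is not summable.

We disprove the conjecture. One algorithm achieves sublinear dynamic regret for all $\beta\le\alpha$, in any norm, from noisy gradients, without smoothness, and against opponents with unlimited memory. For $\beta>\alpha$, linear regret is unavoidable already in the Euclidean plane.

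We then determine the minimax regret for smooth Euclidean losses. It is $\Theta(1+A_N)$ with exact gradients. With noisy gradients it is, up to logarithms,
$$\min\Big\{N^{1/3}A_N^{2/3}(1-\beta/\alpha)^{-4/3},\;N^{3/5}A_N^{2/5}\Big\}\qquad(1\le A_N\le N).$$
None of the algorithms needs to know $A_N$.

## 1 INTRODUCTION

In round $n$ of an online learning problem, a learner plays $x_n\in\mathcal X$, an opponent who has seen $x_n$ picks a loss $l_n$, and the learner receives feedback. The *dynamic regret*
$$\mathrm{Regret}^d_N:=\sum_{n=1}^N\Big(l_n(x_n)-\min_{x\in\mathcal X}l_n(x)\Big)$$
is sublinear when most decisions are nearly optimal for the losses they provoke.

Standard bounds on this quantity involve the variation $V_N$ of the losses. Gradient descent with step size $\eta$, for instance, guarantees $O((1+V_N)/\eta+\eta N)$. But an environment that responds to the learner varies because the learner moves. Noisy gradient descent can travel a distance of order $\eta N$, and then the guarantee is linear for every $\eta$. In this work we ask when a learner can escape this loop, and at what cost.

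### 1.1 Definition of Reactive Problems

Let $v_1=0$ and, for $n\ge2$, let $v_n:=\sup_{x\in\mathcal X}\|\nabla l_n(x)-\nabla l_{n-1}(x)\|_*$. The opponent's variation and the learner's movement are
$$V_N:=\sum_{n=2}^Nv_n,\qquad M_N:=\sum_{n=2}^N\|x_n-x_{n-1}\|.$$

**Definition 1** (Cheng et al., 2020). A problem with $\alpha$-strongly convex losses is *$(\alpha,\beta)$-predictable* if $v_n\le\beta\|x_n-x_{n-1}\|+a_n$ for some numbers $a_n\ge0$. Its drift is $A_N=\sum_{n\le N}a_n$.

We also study a larger class, in which the opponent may save its allowance and spend it later.

**Definition 2.** A problem with $\alpha$-strongly convex losses is *$(\alpha,\beta)$-reactive* with drift $(A_N)$ if $V_N\le\beta M_N+A_N$ for all $N$.

Neither definition provides a fixed map from decisions to losses, so there need be no equilibrium to converge to.

### 1.2 Examples

In continuous online learning (Cheng et al., 2020), $l_n=f_{x_n}$ for a fixed bifunction $f$. If $\nabla f_x(x')$ is $\beta$-Lipschitz in $x$, the problem is predictable with zero drift. Letting $f$ change over time adds drift. An example is online imitation learning in a slowly changing MDP.

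For an example with memory, let $l_n(x)=\mathbb E_{\zeta\sim P_n}c(\zeta,x)$, where $c$ is $\alpha$-strongly convex in $x$ and $\nabla_xc$ is $1$-Lipschitz in $\zeta$. Suppose the Wasserstein distances $w_n=W_1(P_n,P_{n-1})$ obey
$$w_n\le\theta w_{n-1}+\epsilon\|x_n-x_{n-1}\|+b_n,\qquad\theta<1.$$
With $b_n=0$, this holds for the contractive populations in stateful performative prediction (Brown et al., 2022). Summing over $n$ shows that the problem is reactive with $\beta=\epsilon/(1-\theta)$ and $A_N=(w_1+\sum_{n\le N}b_n)/(1-\theta)$.

### 1.3 Main Results

Write $\delta:=1-\beta/\alpha$ and, for $\delta\ge0$,
$$\Psi(N,A,\delta):=\min\big\{N^{1/3}(A/\delta^2)^{2/3},\;N^{3/5}A^{2/5}\big\}.$$
The table summarizes the results for $1\le A_N\le N$.

| Regime | Losses and feedback | Dynamic regret | Result |
|---|---|---|---|
| $\beta\le\alpha$ | any norm, no smoothness, noisy gradients | $o(N)$ if $A_N=o(N)$ | Theorem 1 |
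| $\beta>\alpha$ | quadratic, $d\ge2$, any feedback | $\Omega(N)$ | Proposition 1 |
| $\beta\le\alpha$ | Euclidean, smooth, exact gradients | $\Theta(1+A_N)$ | Theorem 2 |
| $\beta\le\alpha$ | Euclidean, smooth, noisy gradients | $\tilde\Theta(\Psi(N,A_N,\delta))$ | Theorems 3 and 4 |

Theorems 1 and 3 hold for all reactive problems. Theorem 2 and all the lower bounds concern predictable problems. In particular, under noisy feedback the opponent's memory changes the minimax regret by at most logarithmic factors.

## 2 RELATED WORK

The closest work is Section 7 of Cheng et al. (2020). For $\gamma$-smooth Euclidean losses and exact gradients, they prove regret $O(1+A_N+\sqrt{NA_N})$ when $\beta/\alpha<\alpha/(2\gamma)$. For $\alpha=\beta$ they prove sublinear regret, without a rate, assuming a Euclidean norm, summable drift and access to the entire loss function. They leave open the case of non-summable drift, as well as lower bounds and history-dependent opponents.

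Dynamic regret under an external variation budget is studied by Besbes et al. (2015) and Mokhtari et al. (2016). Baby and Wang (2019) obtain the rate $N^{1/3}A^{2/3}$ for noisy squared losses, which is the form $\Psi$ takes at $\beta=0$. Our proof of Theorem 3 uses their idea of counting adaptively chosen bins.

In performative prediction (Perdomo et al., 2020), Cutler et al. (2023) and Lee and Zrnic (2026) track moving equilibria under a strict contraction assumption. For a fixed response map, Anagnostides et al. (2026) locate a computational transition at the contraction threshold, and Farina and Perdomo (2026) obtain stability of mixtures without contraction. We assume no response map, evaluate the decisions actually played, and include the threshold itself.

Several of our tools have known sources:

- Moving a little toward an online learner's proposal comes from Nesterov and Shikhman (2015) and Cutkosky (2019).
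- Lifting to a cone follows Abernethy et al. (2011).
- Anchoring is due to Halpern (1967). Its analysis through consecutive iterates appears in Sabach and Shtern (2017), and adaptive anchors in Suh et al. (2023).
- Collecting samples between moves resembles lazy deployment (Mendler-Dünner et al., 2020).

Cheng et al. already connect predictable problems to pursuit games. Proposition 1 is a version of the classical escape of a faster man from a lion (see Flynn, 1974). The hidden fork in Theorem 4 is related to Rote's (2003) evader, who exploits adversarial location errors in the unbounded plane. Our evader is confined to a bounded set, and its pursuer can remove any uncertainty by waiting.

## 3 PRELIMINARIES

**Notation.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with non-empty interior, and $\alpha>0$. Translation and rescaling preserve $\beta/\alpha$, so we assume
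$$\alpha=1,\qquad 0\in\mathcal X\subseteq\{x:\|x\|\le1\}.$$
Losses are differentiable, with $\|\nabla l_n\|_*\le G$ on $\mathcal X$ for some $G\ge1$. We write $\rho_n=l_n(x_n)-\min l_n$. The letters $C$ and $c$ denote positive constants that may change between occurrences.

**Feedback.** The learner observes $g_n=\nabla l_n(x_n)+\xi_n$ with $\|g_n\|_*\le G$. The noise $\xi_n$ has mean zero given the past, $x_n$ and $l_n$. Feedback is *exact* if $\xi_n=0$.

**Perturbations.** We will need the following stability estimate with its exact constant.

**Lemma 1.** *Let $l,l'$ be $\kappa$-strongly convex, with minimizers $u,u'$ and gaps $\rho=l-l(u)$ and $\rho'=l'-l'(u')$. If $\|\nabla l-\nabla l'\|_*\le v$ on $\mathcal X$, then $\|u-u'\|\le v/\kappa$ and $|\sqrt{2\kappa\rho'}-\sqrt{2\kappa\rho}|\le v$ on $\mathcal X$.*

*Proof.* Let $t=\|u-u'\|$. Adding the two optimality conditions and using strong monotonicity gives $\kappa t^2\le vt$. Next,
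$$\rho'(x)\le l(x)-l(u')+v\|x-u'\|\le\rho(x)-\tfrac\kappa2t^2+v\big(\sqrt{2\rho(x)/\kappa}+t\big)\le\frac{(\sqrt{2\kappa\rho(x)}+v)^2}{2\kappa}.$$
The other direction is symmetric. ∎

**Normal Maps.** In the Euclidean case let $\Pi$ be the projection onto $\mathcal X$. The normal map of $l$ (Robinson, 1992) is
$$F_l(y):=\nabla l(\Pi y)+(y-\Pi y)/\eta.$$
If $l$ is $\kappa$-strongly convex and $1/\eta$-smooth, then
$$l(\Pi y)-\min l\le\frac{\|F_l(y)\|^2}{2\kappa},\qquad y\mapsto y-\eta F_l(y)\ \text{ is }(1-\eta\kappa)\text{-Lipschitz}.\tag{1}$$
The first claim holds because $y-\Pi y$ is normal to $\mathcal X$ at $\Pi y$. The second is the usual contraction of a gradient step, composed with $\Pi$.

**Cited Results.** We use two published theorems.

- **(Z)** (Zhang et al., 2018, Theorem 4). Fix a horizon $T$ and a compact convex set containing $0$, of Euclidean diameter at most $D$. For convex losses with gradient norms at most $G'$, the deterministic algorithm Ader has regret $O(G'\sqrt{T(D^2+DP)})$ against every comparator sequence, where $P$ is that sequence's path length.
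- **(P)** (Pinelis, 1994, Theorem 3.5). A sum of $k$ martingale differences in a Euclidean space, each of norm at most $b$, has norm at least $t$ with probability at most $2e^{-t^2/(2kb^2)}$.

## 4 THRESHOLD AND HARDNESS

We first determine when sublinear dynamic regret is possible.

**Theorem 1.** *Fix any norm. There is an algorithm, depending only on $\mathcal X$, the norm, $\alpha$ and $G$, such that on every $(\alpha,\beta)$-reactive problem with $\beta\le\alpha$, and for every $N$,*
$$\mathbb E[\mathrm{Regret}^d_N]\le C\,N^{13/14}(A_N+\log 2N)^{1/14},$$
*where $C$ is polynomial in $d$ and $G$.*

Theorem 1 disproves the conjecture of Cheng et al., however slowly $A_N/N$ tends to zero.

The key is to make the learner move slightly less than the losses vary. By Lemma 1, one unit of variation raises $\sqrt{2\rho}$ by at most one. We construct an update for which one unit of movement lowers it by nearly one, on average. A small regularizer then tips the balance toward the learner. The proofs for this section are in Appendix A.

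The condition $\beta\le\alpha$ cannot be relaxed.

**Proposition 1.** *Let $\beta>\alpha$ and let $\mathcal X$ be the Euclidean unit ball in dimension $d\ge2$. There is an $(\alpha,\beta)$-predictable opponent, with quadratic losses and $a_n\equiv0$, against which every sequence of decisions has $\mathrm{Regret}^d_N\ge cN$. Here $c>0$ depends only on $\beta/\alpha$.*

Thus the result of Cheng et al. that any $\beta$ can be tolerated when $d=1$ and $a_n\equiv0$ does not extend to higher dimensions.

## 5 EXACT FIRST-ORDER FEEDBACK

In this section and the next, the norm is Euclidean, the losses are $\gamma$-smooth, and $\eta=1/(\gamma+1)$. Constants in upper bounds are polynomial in $\gamma$ and $G$ and do not depend on $d$.

Consider projected gradient descent with a self-tuned weight decay. Let $\nu=1/(2G+2)$ and $y_1=0$. In round $n$, play $x_n=\Pi y_n$ and set
$$\mu_n=\nu\,\big\|g_n+(y_n-x_n)/\eta+\mu_nx_n\big\|,\qquad y_{n+1}=x_n-\eta(g_n+\mu_nx_n).\tag{2}$$
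The scalar equation has a unique solution $\mu_n\in[0,1]$.

**Theorem 2.** *On every $(\alpha,\beta)$-predictable problem with $\beta\le\alpha$ and exact feedback, update (2) has $\mathrm{Regret}^d_N\le C(1+A_N)$ for all $N$. No algorithm can guarantee expected regret below $c\min\{N,1+A_N\}$.*

With exact gradients, then, the opponent's reaction does not affect the minimax rate anywhere in the range $\beta\le\alpha$. The proof is in Appendix B.

## 6 STOCHASTIC FEEDBACK

Noise changes the answer, because every mistaken move enlarges the opponent's allowance. The proofs for this section are in Appendix C.

### 6.1 Upper Bound

The next algorithm stays still until it knows a good direction accurately. Let $L=\log(2N^3)$, and let $C_0$ and $C_1$ be large constants. Start from $y=0$ and $\lambda=\max\{\delta,(L/N)^{1/5}\}$. A *phase* is a maximal run of rounds with the same $\lambda$. In each phase put $\mu=\lambda-\delta$ and $H=C_0L/\lambda$. Round $n$ proceeds as follows.

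1. Play $x_n=\Pi y$ and record $\hat F_n=g_n+\mu x_n+(y-x_n)/\eta$.
2. Consider the intervals $W$ of rounds that end at $n$, lie in the current phase, and follow the last update of $y$. Let $\hat F_W$ be the average of $\hat F$ over $W$. If $|W|\,\|\hat F_W\|^2\ge H$ for some such $W$, pick one and update $y\leftarrow y-\frac\eta2\hat F_W$.
3. Let $S$ be the sum of $\langle\hat F_k,\hat F_{k-1}\rangle$ over pairs of consecutive rounds in the current phase. If $S\ge C_1\lambda^2N$, double $\lambda$.

**Theorem 3.** *On every $(\alpha,\beta)$-reactive problem with $\beta\le\alpha$ and $A_N\ge1$, this algorithm has*
$$\mathbb E[\mathrm{Regret}^d_N]\le C\,\Psi(N,A_N,\delta)\log^{4/3}(2N).$$

### 6.2 Lower Bound

**Theorem 4.** *Let $\mathcal X$ be the unit ball of $\mathbb R^3$, with $\alpha=\gamma=1$ and $G=5$. There are absolute constants $c,c_0,N_0>0$ with the following property. For all $N\ge N_0$, $1\le A\le N$ and $\beta\in[0,1]$, there is a randomized $(1,\beta)$-predictable opponent with $A_N\le A$ against which every learner has*
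$$\mathbb E[\mathrm{Regret}^d_N]\ge c\,\Psi(N,A,\delta)/\log^{4/3}N.$$
*If $\delta\le c_0/\log N$, and in particular if $\alpha=\beta$, the logarithm can be removed.*

In the construction, the minimizer flees along the unit sphere whenever the learner moves. It repeatedly makes a hidden choice between two nearly parallel paths. A learner who guesses the path loses ground, and a learner who waits to identify it accumulates regret.

### 6.3 Remark

The first branch of $\Psi$ is the usual non-stationary rate with $A$ replaced by $A/\delta^2$. One factor $1/\delta$ arises because the feedback loop amplifies drift. The other arises because the learner can waste only a $\delta$ fraction of its movement, which requires $1/\delta$ times more samples per step.

Regularization can raise the margin $\delta$ to $\lambda$, at a cost of order $\lambda^2N$. Balancing this cost against the first branch gives $\lambda=(A/N)^{1/5}$ and the second branch. At $\alpha=\beta$ with constant drift, the minimax regret is therefore bounded under exact feedback and $\tilde\Theta(N^{3/5})$ under noise.

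## 7 CONCLUSION

We have shown that $\beta\le\alpha$ and $A_N=o(N)$ suffice for sublinear dynamic regret, without an equilibrium or a known variation budget. The threshold is sharp in Euclidean space, where we also found the minimax rates for smooth losses.

We do not claim that the exponent in Theorem 1 is optimal, and the minimax rate without smoothness remains open. So does the question of whether the lower bound of Theorem 4 holds in dimension two.

## A Complete Proofs of Section 4

### A.1 Proof of Theorem 1

By John's theorem, there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Then $R(x)=\frac12|x|^2$ is $1$-strongly convex with respect to $\|\cdot\|$, and $\|\nabla R\|_*\le d$ on $\mathcal X$. Constants in this proof are polynomial in $d$ and $G$.

#### A.1.1 A learner with weighted dynamic regret

**Lemma 2.** *Given $T$, there is an algorithm that proposes $y_n\in\mathcal X$, then observes a convex function $\hat\varphi_n$ with subgradients bounded by $C$, and has the following guarantee. For every interval $I\subseteq[1,T]$, all $\omega_n\in[0,1]$ and all $u_n\in\mathcal X$,*
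$$\sum_{n\in I}\omega_n\big(\hat\varphi_n(y_n)-\hat\varphi_n(u_n)\big)\le C\sqrt{T\Big(1+\sum_{n-1,\,n\in I}\big(|\omega_n-\omega_{n-1}|+\|u_n-u_{n-1}\|\big)\Big)}.$$

*Proof.* Run Ader on the convex set $\{(\omega,\omega u):\omega\in[0,1],\,u\in\mathcal X\}$. Write its decision as $(w_n,w_ny_n)$, taking $y_n=0$ if $w_n=0$. Give it the linear loss $(\omega,z)\mapsto\langle q_n,z-\omega y_n\rangle$, where $q_n$ is a subgradient of $\hat\varphi_n$ at $y_n$.

Ader's own loss is zero. Apply (Z) to the comparator that equals $(\omega_n,\omega_nu_n)$ on $I$ and $0$ elsewhere. This bounds $\sum_I\omega_n\langle q_n,y_n-u_n\rangle$, and convexity finishes the proof. ∎

#### A.1.2 The algorithm

Set $x_0=0$ and divide time into *blocks* of lengths $T=1,2,4,\dots$. At the start of a block, restart the algorithm of Lemma 2, and let $r$ be the smallest integer power of two with $r^{14}T\ge1$. In each round, with $h=r^{12}$ and $\kappa=1+r$, receive $y_n$, play
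$$x_n=\frac{x_{n-1}+hy_n}{1+h},$$
and return the function
$$\hat\varphi_n(y)=\langle g_n+r\nabla R(x_n),\,y-x_n\rangle+\tfrac\kappa2\|y-x_n\|^2.$$
Put $m_n=\|y_n-x_n\|$, and note that $x_n-x_{n-1}=h(y_n-x_n)$.

A *phase* is a maximal run of rounds in a block with the same $r$. Once the sum of $m_n$ over the phase reaches $\Lambda rT$, double $r$, without restarting the algorithm of Lemma 2. The constant $\Lambda>2$ is fixed below. Since $m_n\le2$, we always have $r\le1$.

For the analysis, stop the process at round $N$. Let $\tilde l_n=l_n+rR$, which is $\kappa$-strongly convex. Let $u_n$ be its minimizer and $\tilde\rho_n=\tilde l_n(x_n)-\tilde l_n(u_n)$. Define $\varphi_n$ like $\hat\varphi_n$, with $\nabla l_n(x_n)$ in place of $g_n$, and put $e_n=\varphi_n(y_n)-\varphi_n(u_n)$. Strong convexity gives $\varphi_n(u_n)\le-\tilde\rho_n$, that is,
$$\varphi_n(y_n)\le e_n-\tilde\rho_n.\tag{3}$$
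Replacing $\varphi_n$ by $\hat\varphi_n$ changes $e_n$ by $\langle\xi_n,y_n-u_n\rangle$. Hence Lemma 2 bounds $\sum_I\omega_ne_n$ in expectation, provided $\omega_n$ and the event $\{n\in I\}$ are determined before $\xi_n$ is drawn. This holds in both uses below.

#### A.1.3 Movement in one phase

**Lemma 3.** *Let $M=h\sum m_n$ and $V=\sum v_n$, with sums over one phase. Conditionally on the history before the phase,*
$$(1+r/2)\,\mathbb EM\le\mathbb EV+C_2r^{14}T,$$
*where $C_2\ge1$ does not depend on $\Lambda$.*

*Proof.* Let $s=r^2$ and $P_n=\sqrt{2\kappa\tilde\rho_n+s^2}$. Define $Q_n$ in the same way from the gap of $\tilde l_n$ at $x_{n-1}$. Both lie in $[s,C]$. Within the phase, Lemma 1 gives $|Q_n-P_{n-1}|\le v_n$. Since $|P_n^2-Q_n^2|\le Ch$, we also have $|P_n-Q_n|\le Ch/s$.

By convexity, (3) and the AM–GM inequality,
$$\begin{aligned}P_n^2-Q_n^2&\le2\kappa h\langle\nabla\tilde l_n(x_n),y_n-x_n\rangle\\&\le h\big(2\kappa e_n+s^2-P_n^2-\kappa^2m_n^2\big)\\&\le h\big(2\kappa e_n+s^2-2\kappa P_nm_n\big).\end{aligned}$$
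Use the identity $P-Q=\frac{P^2-Q^2}{2P}+\frac{(P-Q)^2}{2P}$ and set $\omega_n=s/P_n\in[0,1]$. This gives
$$P_n-Q_n\le-\kappa hm_n+\frac{\kappa h}{s}\omega_ne_n+\frac{hs}2+\frac{Ch^2}{s^3}.$$
Sum over the phase. Since $hs=r^{14}$, $h^2/s^3=r^{18}$ and $r^{14}T\ge1$,
$$(1+r)M\le V+Cr^{14}T+\kappa r^{10}\sum\omega_ne_n.\tag{4}$$

Next, $|\omega_n-\omega_{n-1}|\le|P_n-P_{n-1}|/s\le v_n/r^2+Cr^8$, and $\|u_n-u_{n-1}\|\le v_n$ by Lemma 1. By Lemma 2, the last term of (4) has expectation at most
$$C\,\mathbb E\big[r^{10}\sqrt T+r^9\sqrt{TV}+r^{14}T\big]\le\tfrac r4\,\mathbb EV+Cr^{14}T.$$
Divide the resulting inequality by $1+r/4$, and use $(1+r)/(1+r/4)\ge1+r/2$. ∎

#### A.1.4 Closing the loop

Put $A'=A_N+\log2N$. We may assume $A'\le N$, since the regret never exceeds $2GN$. Sum Lemma 3 over all phases and use $V_N\le M_N+A_N$:
$$\mathbb E\sum_{\text{phases}}\big(rM/2-C_2r^{14}T\big)\le A_N.\tag{5}$$

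Take $\Lambda=2^{17}C_2$. Consider a block, and let $\bar r$ be the last value of $r$ used in it. The negative terms of the block total at most $2C_2\bar r^{14}T$ in absolute value.

- If the block has several phases, the next-to-last has $M\ge\Lambda(\bar r/2)^{13}T$. Its positive term is then at least $4C_2\bar r^{14}T$.
- If the block has one phase, then $\bar r^{14}T<2^{14}$.

In either case the block contributes at least $C_2\bar r^{14}T-C$ to (5). Therefore $\sum_{\text{blocks}}T\,\mathbb E\bar r^{14}\le CA'$. The block lengths sum to at most $2N$, so Hölder's inequality gives
$$\sum_{\text{blocks}}T\,\mathbb E\bar r^{\,k}\le CN(A'/N)^{k/14}\qquad(1\le k\le14).\tag{6}$$

In each block $\sum m_n\le\sum_{\text{phases}}(\Lambda rT+2)\le C\bar rT$, so the movement in the block is at most $C\bar r^{13}T$. By (6),
$$1+\mathbb EV_N\le1+A_N+\mathbb EM_N\le CN(A'/N)^{13/14}.$$

Finally, (3) gives $\rho_n\le\tilde\rho_n+Cr\le e_n+C(m_n+r)$. Within a block, $r$ is non-decreasing and at most one, so by Lemma 1 the sequence $u_n$ has path length at most $V_N+C$. Apply Lemma 2 to each whole block with $\omega_n=1$:
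$$\mathbb E[\mathrm{Regret}^d_N]\le C\sqrt{N(1+\mathbb EV_N)}+C\sum_{\text{blocks}}T\,\mathbb E\bar r\le CN(A'/N)^{1/14}.\qquad∎$$

### A.2 Proof of Proposition 1

Here and in Appendix C.2, the losses are $l_n(x)=\frac12\|x-u_n\|^2$, so $v_n=\|u_n-u_{n-1}\|$. Both proofs rest on one geometric estimate.

For $x$ in the unit ball and $u$ on the unit sphere, write
$$x=(1-b)u-zp,$$
where $b,z\ge0$ and $p$ is a unit vector orthogonal to $u$. Put $D=\|x-u\|$, so that $b,z\le D$. Our potential is
$$Z(x,u):=z+D^2\le D+D^2.$$

**Lemma 4.** *Let $0\le\beta\le2$, $\delta=1-\beta$ and $\|x'-x\|\le m\le\frac12$. Let $t\perp u$ be a unit vector at angle $\psi$ to $p$. Define*
$$u'=u\cos\beta m+t\sin\beta m,\qquad\tau=-u\sin\beta m+t\cos\beta m,\qquad\Gamma=m-\langle\tau,x'-x\rangle\ge0.$$
*Then*
$$Z(x',u')\ge Z(x,u)-m(\delta+9D+2m^2)-z\psi^2/2+\Gamma.$$

*Proof.* Since $\tau$ is a unit vector orthogonal to $u'$,
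$$z'\ge-\langle\tau,x'\rangle=(1-b)\sin\beta m+z\cos\beta m\cos\psi-m+\Gamma.$$
The first term is at least $\beta m-2m^3-2Dm$. The second is at least $z-Dm-z\psi^2/2$. Also $|D'-D|\le3m$, so $D'^2\ge D^2-6Dm$. Adding these bounds proves the lemma. ∎

For Proposition 1 we may assume $1<\beta\le2$. Put $\epsilon=(\beta-1)/20$, and choose a unit vector $u_1$ with $\|u_1-x_1\|\ge1$. The opponent cuts each move of the learner into pieces of length $m\le\epsilon/3$ and answers each piece as in Lemma 4, with $t=p$. Then $v_n\le\beta\|x_n-x_{n-1}\|$.

If a piece starts with $D\le2\epsilon$, Lemma 4 gives $Z'\ge Z$. Otherwise $D'\ge\epsilon$, so $Z'\ge\epsilon^2$. By induction, $Z\ge\epsilon^2$ in every round. Hence $D\ge\epsilon^2/2$ and $\rho_n\ge\epsilon^4/8$. ∎

## B Complete Proofs of Section 5

### B.1 Proof of Theorem 2

We first check that (2) is well defined. Suppose $\|y_n-x_n\|\le\eta(G+1)$, as holds for $n=1$. The right side of the equation for $\mu_n$ is then a $\nu$-Lipschitz map of $[0,1]$ into itself, with $\nu\le1/4$. It has a unique fixed point. Moreover $\|y_{n+1}-x_{n+1}\|\le\|y_{n+1}-x_n\|\le\eta(G+1)$, which continues the induction.

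Let $\tilde l_n=l_n+\frac{\mu_n}2\|\cdot\|^2$ and $R_n=\|F_{\tilde l_n}(y_n)\|=\mu_n/\nu$. The update is $y_{n+1}=y_n-\eta F_{\tilde l_n}(y_n)$. Hence $\|x_{n+1}-x_n\|\le\eta R_n$, and $v_{n+1}\le\eta R_n+a_{n+1}$ because $\beta\le1$. By (1),
$$\begin{aligned}R_{n+1}&\le\|F_{\tilde l_n}(y_{n+1})\|+v_{n+1}+|\mu_{n+1}-\mu_n|\\&\le\big(1-\eta(1+\mu_n)\big)R_n+\eta R_n+a_{n+1}+\nu|R_{n+1}-R_n|.\end{aligned}$$
With $\Delta=R_{n+1}-R_n$, this reads $\Delta-\nu|\Delta|\le a_{n+1}-\eta\nu R_n^2$. Now $\Delta$ equals $\Delta-\nu|\Delta|$ times a factor in $[\frac12,2]$, so
$$R_{n+1}-R_n\le2a_{n+1}-\tfrac12\eta\nu R_n^2.$$
Summing, and using $0\le R_n\le1/\nu$, gives $\sum_{n\le N}R_n^2\le C(1+A_N)$. By (1) applied to $l_n$, we have $\rho_n\le\frac12(R_n+\mu_n)^2\le R_n^2$. This proves the upper bound.

For the lower bound, take $\mathcal X=[-1,1]$ and $l_n(x)=\frac12(x-u_n)^2$. Draw $u_n=\pm\frac12$ uniformly and independently in the first $\min\{N,\lfloor A_N\rfloor+1\}$ rounds, and then freeze the loss. Each of these rounds costs at least $1/8$ in expectation. ∎

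## C Complete Proofs of Section 6

### C.1 Proof of Theorem 3

We may assume $N\ge\max\{2,L\}$. Let $F_n=\hat F_n-\xi_n$, which is the normal map of $l_n+\frac\mu2\|\cdot\|^2$ at the current $y$. This regularized loss has modulus $1+\mu=\beta+\lambda$. A subscript $W$ denotes an average over $W$.

While $\lambda\le1$, an update replaces $y$ by the midpoint of $y$ and a point within $\eta(G+1)$ of $\mathcal X$. So $y$ stays within that distance of $\mathcal X$, and $\|F_n\|,\|\hat F_n\|\le2G+2$. Thus $S\le CN$. For large $C_1$, a phase with $\lambda\ge\frac12$ never ends, so $\lambda\le1$ throughout. There are at most $L$ phases.

By (P) and a union bound, with probability at least $1-3/N$ every interval $W\subseteq[1,N]$ satisfies
$$|W|\,\|\xi_W\|^2\le8G^2L,\qquad\Big|\sum_{n\in W}\langle\xi_n,F_n\rangle\Big|+\Big|\sum_{n\in W}\langle\xi_n,\hat F_{n-1}\rangle\Big|\le C\sqrt{NL},\tag{7}$$
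where $\hat F_0=0$. The complementary event adds $O(G)$ to the expected regret, so we assume (7). We take $C_0\ge64G^2/\eta$. Then
$$|W|\,\|\xi_W\|^2\le\theta^2H,\qquad\text{where }\theta^2:=\eta\lambda/8\le1/16.$$

#### C.1.1 One update

The half step makes the effect of estimation error quadratic.

**Lemma 5.** *Let $l$ be $(\beta+\lambda)$-strongly convex and $1/\eta$-smooth. If $\|\hat F-F_l(y)\|\le\theta\|\hat F\|$ and $y'=y-\frac\eta2\hat F$, then*
$$\|F_l(y')\|\le\|F_l(y)\|-(\beta+\lambda/2)\|y'-y\|.$$

*Proof.* Write $F=F_l(y)$ and $b=\|\hat F\|$. The contraction in (1) gives
$$\|F_l(y')\|\le\|F-\hat F/2\|+b/2-(\beta+\lambda)\|y'-y\|.$$
The component of $F-\hat F/2$ along $\hat F$ lies between $b/4$ and $\|F\|-b/2$. Its orthogonal component has norm at most $\theta b$. Since $\sqrt{p^2+q^2}\le p+q^2/(2p)$ for $p>0$,
$$\|F-\hat F/2\|\le\|F\|-b/2+2\theta^2b.$$
Finally, $2\theta^2b=\frac\lambda2\|y'-y\|$. ∎

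#### C.1.2 One phase

For a given phase, let $K$ be the number of updates and $Y$ their total length. Let $V=\sum v_n$ and $Q=\sum\|F_n\|^2$, with sums over the phase, and let $S$ denote the final value of the statistic in step 3.

**Lemma 6.** *With constants independent of $C_0$ and $C_1$:*

1. $(\beta+\lambda/2)Y\le V+C$;
2. $Y\le CK$ *and* $K\le2Q/H$;
3. $Q\le C\big(H+N^{1/3}(H(Y+V))^{2/3}\big)$;
4. $|S-Q|\le C(V+K+\sqrt{NL})$.

*Proof.* Let $W_1,\dots,W_K$ be the intervals that trigger updates. They are disjoint and ordered.

(1) Lemma 5 applies to update $j$ with the average $\bar l_j$ of the regularized losses over $W_j$. The gradients of $\bar l_{j+1}$ and $\bar l_j$ differ by at most the average of the cumulative variation $V_n$ over $W_{j+1}$, minus its average over $W_j$. These differences telescope to at most $V$. Summing Lemma 5 over $j$ proves the claim.

(2) Each update has bounded length. Also $\sum_{n\in W_j}\|F_n\|^2\ge|W_j|\,\|F_{W_j}\|^2\ge(1-\theta)^2H\ge H/2$.

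(3) Update $j$ has length at least $\frac\eta2\sqrt{H/|W_j|}$. By Jensen's inequality, $Y\ge\frac\eta2K^{3/2}\sqrt{H/N}$, so $HK\le CN^{1/3}(HY)^{2/3}$.

Fix $r>0$. The rounds without an update form at most $K+1$ runs. Cut these greedily into at most $K+1+V/r$ intervals, each with internal variation at most $r$. Each such interval $I$ failed the test in step 2, so $|I|\,\|F_I\|^2\le(1+\theta)^2H\le2H$. Since $\|F_n-F_I\|\le r$ on $I$, it contributes at most $4H+2|I|r^2$ to $Q$. The rounds with an update contribute at most $CK$. Hence
$$Q\le C\big(H(K+1)+HV/r+Nr^2\big),$$
and optimizing over $r$ proves the claim.

(4) Expand
$$\langle\hat F_n,\hat F_{n-1}\rangle-\|F_{n-1}\|^2=\langle\xi_n,\hat F_{n-1}\rangle+\langle F_{n-1},\xi_{n-1}\rangle+\langle F_n-F_{n-1},\hat F_{n-1}\rangle.$$
The sums of the first two terms are bounded by (7). The third is at most $Cv_n$ in absolute value, except after an update, when it is at most $C$. The one term of $Q$ left unmatched is also at most $C$. ∎

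#### C.1.3 Closing the loop

The movement $M_N$ is at most the sum of $Y$ over all phases. Fix one phase, and apply part 1 to all the others. The reactive condition then gives
$$V\le\beta Y+A',\qquad A':=A_N+CL.$$
With part 1 for the fixed phase, this yields $Y+V\le CA'/\lambda$. By parts 2 and 4, we can fix $C_0$ so large that
$$|S-Q|\le Q/2+C(A'+\sqrt{NL}).\tag{8}$$
Set $\lambda_*=(LA'/N)^{1/5}$. Part 3 becomes
$$Q\le C\big(L/\lambda+N^{1/3}(LA'/\lambda^2)^{2/3}\big)\le CN\lambda_*^{10/3}\lambda^{-4/3}.\tag{9}$$

We always have $\sqrt{NL}\le\lambda^2N$. If $\lambda\ge\lambda_*$, then also $A'\le\lambda^2N$, and (8) and (9) give $S\le C\lambda^2N$. Choose $C_1$ larger than this constant. Then no phase with $\lambda\ge\lambda_*$ triggers a doubling.

By (1), $\rho_n\le\|F_n\|^2+\mu^2$. There are two cases.

- If $\delta\ge\lambda_*$, there is one phase, with $\lambda=\delta$ and $\mu=0$. By (9), the regret is at most $CN\lambda_*^{10/3}\delta^{-4/3}$.
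- If $\delta<\lambda_*$, every phase has $\lambda\le2\lambda_*$. The stopping rule gives $S\le C_1\lambda^2N+C$, so (8) gives $Q\le C(\lambda^2N+A')$. Summing over phases bounds the regret by $C(\lambda_*^2N+LA')$. This is at most $C\lambda_*^2N$ if $\lambda_*\le1$. If $\lambda_*>1$, the bound $C\lambda_*^2N$ holds trivially.

In each case we obtain the smaller of the two expressions, so the regret is at most $C\Psi(N,LA',\delta)$. Since $LA'\le CL^2A_N$, the theorem follows. ∎

### C.2 Proof of Theorem 4

Take $l_n(x)=\frac12\|x-u_n\|^2$ and $g_n=x_n-\zeta_n$, where $\zeta_n\in\{-2,2\}^3$ has independent coordinates and mean $u_n$. Then $\|g_n\|\le5$. Each coordinate equals $2$ with probability in $[\frac14,\frac34]$. Bounding KL divergence by $\chi^2$ divergence in each coordinate, the feedback laws for two means $u,u'$ satisfy
$$\mathrm{KL}\le\|u-u'\|^2/3.\tag{10}$$
By conditioning on its random seed, we may assume that the learner is deterministic.

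#### C.2.1 The opponent

Fix $r\le c_0$, and assume $\delta\le c_0/\log(1/r)$, where $c_0$ is a small absolute constant. Set
$$\lambda=\delta+r,\qquad s=40r,\qquad B=\lceil(\lambda r)^{-2}\rceil,\qquad\bar h=80r(\lambda+9\sqrt r).$$
For small $c_0$ we have $2s^2\le r$, $2s\le\sqrt r$, $\bar h\le r/8$, and
$$r^{-5}\exp\big(-r/(80\bar h)\big)\le\tfrac12.\tag{11}$$

Divide time into *episodes* of $B$ rounds. The point $u_n$ stays on the unit sphere, and we use the notation of Appendix A.2.

In the first round of an episode, the opponent sees $x_n$ and ensures $Z\ge r$. If this fails for the current $u$, then $b<\sqrt r$. Rotating $u$ toward $p$ by the angle $2r$ then gives $z'\ge(1-b)\sin2r\ge r$. We set $a_n=2r$ in these rounds and $a_n=0$ in all others.

Join the decisions of the episode by straight lines, and cut this path into half-open *segments* of length $s$. Each round belongs to the segment containing its arclength position. There are at most $2B/s+1\le r^{-5}$ segments.

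Let $(x,u)$ be the state at the start of a segment, with associated $p$, $z$, $D$ and $Z$. Call the segment *passive* if $Z\ge r$, and set $\psi=0$. Otherwise call it *active*, and set
$$\psi^2=80(\lambda+9D),\qquad h=r\psi^2.$$
An active segment has $z<r$ and $D<\sqrt r$, so $h\le\bar h$.

The opponent draws a hidden uniform sign and takes the corresponding direction $t_\pm=p\cos\psi\pm(u\times p)\sin\psi$. When the learner has travelled a distance $m$ along the segment, the minimizer is the point $u'$ of Lemma 4. The minimizer thus travels $\beta$ times as far as the learner, so the opponent is $(1,\beta)$-predictable.

By Lemma 4, throughout an active segment,
$$Z'\ge Z-s(\lambda+9D)-r\psi^2/2+\Gamma=Z-h+\Gamma.\tag{12}$$
Throughout a passive segment,
$$Z'\ge r-\bar h.\tag{13}$$
Indeed, (13) follows from Lemma 4 if $D\le2\sqrt r$. Otherwise it follows from $D'\ge D-2s\ge\sqrt r$.

#### C.2.2 Guessing loses ground

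Consider an active segment. Call it *slow* if it contains more than $T:=1/(3s^2\psi^2)$ rounds. Say the learner *wins* it if it is completed within the episode, is not slow, and ends with $\Gamma<10h$.

**Lemma 7.** *Given the history before an active segment, the learner wins it with probability at most $3/4$.*

*Proof.* For any endpoint $x'$, the values of $\Gamma$ under the two signs satisfy
$$\Gamma_++\Gamma_-\ge2s-s\|\tau_++\tau_-\|=2s\Big(1-\sqrt{1-\cos^2(\beta s)\sin^2\psi}\Big)\ge\frac{s\psi^2}2=20h,$$
where we used $s,\psi\le\frac12$. So no endpoint wins under both signs.

The feedback from the first at most $T$ rounds of the segment determines whether it is completed without being slow and, if so, its endpoint. The winning feedback sequences for the two signs therefore form disjoint sets.

The two candidate minimizers are always within $2s\psi$ of each other. By (10) and the chain rule, the two laws of this feedback have KL divergence at most $\frac43s^2\psi^2T=\frac49$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The winning probability is at most $\frac12(1+\frac12)$. ∎

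For segment $j$, put $X_j=h_j$ if it is active and won, and $X_j=-9h_j$ if it is active and not won. Put $X_j=0$ if it is passive or never starts. Let $Z_j$ be its initial potential. By (12), every completed active segment satisfies
$$Z_j-Z_{j+1}\le X_j+10h_j\mathbf 1\{j\text{ is slow}\}.\tag{14}$$

For $0\le t\le\frac1{10}$ we have $\frac34e^t+\frac14e^{-9t}\le1$, by convexity and a check of the endpoints. By Lemma 7, for each $i$ the process $\exp\big(\sum_{j=i}^kX_j/(10\bar h)\big)$ is a supermartingale in $k$. Ville's inequality, a union bound over $i$, and (11) show that, given the past episodes, with probability at least $\frac12$,
$$\sum_{j=i}^kX_j<r/8\qquad\text{for all }i\le k.\tag{15}$$

#### C.2.3 Waiting costs regret

**Lemma 8.** *If (15) holds, the regret of the episode is at least $c/\lambda^2$.*

*Proof.* Whenever $Z\ge r/2$, the distance to the minimizer is at least $r/4$. If this holds throughout the episode, the regret is at least $Br^2/32\ge1/(32\lambda^2)$.

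Otherwise, let $k$ be the segment in which $Z$ first reaches $r/2$. It is active, by (13). Let $i<k$ be the last passive segment before it, which exists because the first segment is passive. By (13) and (12),
$$Z_{i+1}-Z_k\ge(r-\bar h)-(r/2+\bar h)\ge r/4.$$
By (14) and (15), the slow segments among $i+1,\dots,k-1$ therefore have $\sum h_j\ge r/80$.

Consider one of these slow segments, with initial distance $D$. In each of its rounds the distance is at least $\max\{r/4,\,D-2s\}\ge c(r+D)$. Its regret is therefore at least
$$cT(r+D)^2\ge\frac{c\,h}{r^3}\Big(\frac{r+D}{\lambda+D}\Big)^2\ge\frac{c\,h}{r\lambda^2},$$
where the last step uses $r\le\lambda$. Summing over these segments proves the lemma. ∎

#### C.2.4 Choice of parameters

Suppose first that $\delta\le c_0/\log N$. Let $r_*$ solve $2Nr_*^3(\delta+r_*)^2=A$, and take $r=\min\{c_0,r_*\}$. Then $Nr^2\ge c\Psi(N,A,\delta)$.

For large $N$ we have $r\ge1/N$, so the assumption on $\delta$ in C.2.1 holds. We also have $B\le N$ for large $N$. This is immediate if $r=c_0$, and otherwise $N\lambda^2r^2=A/(2r)\ge N^{1/5}/2$.

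Run $\lfloor N/B\rfloor$ episodes and then freeze the loss. The drift is at most $2rN/B\le A$. By Lemma 8, the expected regret is at least
$$\lfloor N/B\rfloor\cdot\frac{c}{2\lambda^2}\ge cNr^2\ge c\,\Psi(N,A,\delta).$$

Now suppose $\delta>c_0/\log N$. Here the standard oblivious construction suffices. Let $r=\frac12(A/N)^{1/3}$. On each block of $\lceil1/(4r^2)\rceil$ rounds, hold $u_n$ at $(\pm r,0,0)$ with a fresh uniform sign. The drift is at most $8Nr^3=A$.

By (10), before any round of a block the feedback laws under the two signs are within total variation distance $\frac12$. Each round therefore costs at least $r^2/8$ in expectation. The total is at least $N^{1/3}A^{2/3}/32\ge c\,\Psi(N,A,\delta)/\log^{4/3}N$. ∎
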